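\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\rmspan}{{\rm span}}
\newcommand{\syx}{\mathcal{S}_{Y|X}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal{M}}

\title{Sufficient Dimension Reduction from Blocks of Covariates:
Block-Size Thresholds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods of sufficient dimension reduction integrate
sub-problems, each containing the response and a block of $r$ of the
$p$ covariates. We determine how large $r$ has to be. Suppose that the
central subspace (CS) has a fixed known dimension $d$, involves at most
$s$ covariates, and is identified with a fixed small margin by a
regression function of H\"older smoothness $\beta$.
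(1)~For bounded covariates with arbitrary dependence and $r\le s-d-2$,
the laws of all sub-problems determine the CS up to a worst-case error
of exact order $\min\{1,(\sqrt s/r)^\beta\}$. If each of $n\le p$
subjects reveals one random block and $\rho=r/p\le1/2$, the minimax
error has order $\min\{1,(\rho\log n)^{-\beta/2}\}$, provided that
$s\gtrsim\log^2n$ and $s^{d+1}\log p\le\sqrt n$. In this range, uniform
consistency is possible exactly when $r\gg p/\log n$, and it needs
neither complete cases nor a model for the covariates.
(2)~For a sub-Gaussian covariate vector, the two orders become
$r^{-\beta/2}$ and $\min[1,\{\log(1/\rho)/\log n\}^{\beta/2}]$.
(3)~For normal covariates, blocks of size $d+1$ identify the CS for
every link. If inverse moments up to order $k$ are needed to span it,
and the covariance is unknown but well conditioned, the minimax error
has order $\min[1,\{s\log p/(n\rho^{\max(k,2)})\}^{1/2}]$, provided that
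$s\gtrsim\log n$ and $1/\rho\le s\le\sqrt p$.
The results concern statistical limits; the estimators use exhaustive
search.
\end{abstract}

\section{Introduction}

Consider a response $Y\in\mathbb R$ and covariates $X\in\mathbb R^p$.
Sufficient dimension reduction (SDR) replaces $X$ by a few linear
combinations $B^\top X$ for which
\begin{equation}\label{sdr}
Y\indep X\mid B^\top X .
\end{equation}
The smallest such $\rmspan(B)$ is the central subspace (CS), written
$\syx$, and its dimension $d$ is the structural dimension (Cook, 1994).
The covariates that correspond to nonzero rows of $B$ are called active.
Sliced inverse regression (SIR, Li, 1991) and sliced average variance
estimation (SAVE, Cook and Weisberg, 1991) recover directions of $\syx$
from the first two moments of $X$ given $Y$, under conditions on the law
of $X$.

When $p$ exceeds the sample size $n$, one strategy is to analyze
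sub-problems $(Y,X_T)$, where $T$ is a block of $r$ covariates, and to
combine the results. Hilafu (2015) applied SIR to random blocks. Hung
and Huang (2017) proposed integrated random-partition SDR (iRP-SDR). It
splits the covariates at random into blocks of size $r$, merges the
blocks most associated with $Y$ into an envelope, applies SIR there, and
averages over partitions. Their consistency theorem requires the envelope
to contain every active covariate. They left the ideal block size open,
and they found in simulations that combining unscreened blocks can fail.
Tian and Feng (2023) analyzed random blocks for variable screening,
assuming that each active covariate is detectable in a small block.
These works leave a prior question unanswered. Without a model for $X$,
do the sub-problems contain enough information to recover $\syx$ at all?

The same question arises when each subject is observed on one block
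only, as in split questionnaires (Raghunathan and Grizzle, 1995) or when
entries are missing completely at random. Weighting complete cases by
inverse probabilities, as in Li and Lu (2008), is then of no use. With
$s$ active covariates and $\rho=r/p$, a subject reveals all of them with
probability at most $\rho^s$. Second moments can still be estimated from
available pairs. This underlies the results for linear regression
(Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Loh and Wainwright,
2012; Wang {\it et al.}, 2019), for principal components (Gonen {\it et
al.}, 2016), and for moment-based SDR with missing blocks (Kim and Shin,
2026). Relation (\ref{sdr}), however, is not a statement about finitely
many moments. On the negative side, Ben-David and Dichterman (1998) and
Bullins, Hazan and Koren (2016) showed that some prediction problems
cannot be solved to arbitrary precision from a limited number of
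covariates per subject. We know of no earlier matching upper and lower
bounds for the CS with an unknown link in this setting.

The aim of this work is to give such bounds. Table~\ref{tab} summarizes
them. The first column of rates is what remains undetermined when the
laws of all sub-problems are known. The second is the minimax error when
each subject reveals one random block. Without a model for $X$,
integration can succeed with blocks much smaller than the active set,
but the error falls only logarithmically in $n$. Under normality the
rate is root-$n$, and the price of small blocks is set by the order of
the inverse moments that span $\syx$.

\begin{table}[ht]
\centering
\caption{Exact orders of error, each truncated at one. The first two
rows assume (C1)--(C2) below. The ranges of $(n,p,r,s)$ are given in
Theorems~\ref{thm.id}, \ref{thm.rate} and \ref{thm.normal}.}\label{tab}
\vspace{1ex}
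\begin{tabular}{lll}
\hline
Covariates & All sub-problems known & One block per subject\\
\hline
Bounded & $(\sqrt s/r)^\beta$ & $(\rho\log n)^{-\beta/2}$\\
Sub-Gaussian vector & $r^{-\beta/2}$ & $\{\log(1/\rho)/\log n\}^{\beta/2}$\\
Normal & $0$ if and only if $r>d$ & $\{s\log p/(n\rho^{\max(k,2)})\}^{1/2}$\\
\hline
\end{tabular}
\end{table}

\section{Method: Integration of Block Sketches}

Our estimator does not run an SDR method within each block. It has three
steps:
\begin{enumerate}\itemsep=0pt
\item Each observed block gives a nearly unbiased sketch of
$\exp(it^\top X)$, even when most coordinates of $t$ refer to unobserved
covariates (Section~\ref{sec.sketch}).
\item The sketches are integrated over subjects.
\item The result is used to rebuild the complete-data least squares
criterion, which is then minimized (Section~\ref{sec.est}).
\end{enumerate}
All proofs are in the Appendix.

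\subsection{Conditions}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_m$
for the $L^m$ norm of a random quantity. The loss is
$\Delta(B,B')=|P_B-P_{B'}|$, where $P_B$ is the orthogonal projection
onto $\rmspan(B)$. The dimension $d\ge1$ is fixed and known, and
$n\ge3$. Let $\mathcal B$ be the set of $p\times d$ matrices with
orthonormal columns and at most $s\le p$ nonzero rows.

Fix a nonconstant map $F=(F_1,\ldots,F_H):\mathbb R\to[-1,1]^H$, such as
a vector of slice indicators, and put $F_0=1$. For $\beta>0$, let
$\mathcal G$ be the unit H\"older ball of maps
$g:\mathbb R^d\to\mathbb R^H$. That is, the partial derivatives of orders
$0,\ldots,\lceil\beta\rceil-1$ of each component are bounded by one, and
those of the highest order are H\"older continuous with exponent
$\beta-\lceil\beta\rceil+1$ and constant one. We assume the following.
\begin{itemize}\itemsep=0pt
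\item[(C1)] $\syx=\rmspan(B)$ and $E\{F(Y)|X\}=g(B^\top X)$ for some
$B\in\mathcal B$ and $g\in\mathcal G$.
\item[(C2)] For a fixed $\lambda>0$, every $p\times d$ matrix $B'$ with
orthonormal columns and every measurable $h$ satisfy
\[
\|g(B^\top X)-h(B'^\top X)\|_2\ge\lambda\,\Delta(B,B').
\]
\end{itemize}
Condition (C2) says that a wrong subspace loses information in
proportion to its error. It concerns the complete data, and does not ask
that any block be associated with $Y$. For a fixed $\kappa\ge2$, we
consider three kinds of covariates.
\begin{itemize}\itemsep=0pt
\item[(D1)] $|X_j|\le1$ for all $j$. The dependence is arbitrary.
\item[(D2)] $E\exp(t^\top X)\le2\exp(\kappa|t|^2/2)$ for all $t\in\mathbb R^p$.
\item[(D3)] $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in
$[1/\kappa,\kappa]$.
\end{itemize}
Let $\M_1$ and $\M_2$ be the sets of laws of $(Y,X)$ that satisfy
(C1)--(C2) together with (D1) and (D2), respectively. The positive
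constants $c$ and $C$, and those implicit in $\asymp$, depend only on
$(d,\beta,\lambda,\kappa,F)$, and on $k$ in Section~\ref{sec.normal}.

The data are $n$ independent copies of $(Y,T,X_T)$. Here $T$ is a block
of size $r$ from a random-partition that is drawn afresh for each subject,
independently of $(Y,X)$. Thus $T$ is a uniform $r$-subset of
$\{1,\ldots,p\}$.

\subsection{A sketch of the characteristic function}\label{sec.sketch}

We first thin the block. Put $q=\rho/2$ and draw
$m\sim{\rm Bin}(p,q)$. Keep a uniform $m$-subset of $T$ if $m\le r$, and
keep nothing otherwise. Outside an event of probability at most
$e^{-r/6}$, the indicators of the kept covariates agree with independent
Bernoulli$(q)$ variables $M_1,\ldots,M_p$. We describe the sketches in
terms of these variables.

For $t\in\mathbb R^p$ let $a_j=\exp(it_jX_j)-1$, so that
$\exp(it^\top X)=\prod_j(1+a_j)$. With $\mathsf e_m$ the elementary
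symmetric polynomial of degree $m$, define
\begin{equation}\label{sketch}
\psi_t=\prod_{j=1}^p\Big(1+\frac{M_ja_j}{q}\Big),\qquad
\psi_{t,K}=\sum_{m=0}^Kq^{-m}\,\mathsf e_m(M_1a_1,\ldots,M_pa_p).
\end{equation}
Both use observed covariates only, and the second is a truncation of the
first. Correcting each factor of an exponential separately is an idea
used by Goel, Kane and Klivans (2019) for Ising models. What matters here
is that the following bounds involve neither $p$ nor the number of nonzero
entries of $t$.

\begin{lem}\label{lem.sketch}
(a) Under (D1), $E(\psi_t|X,Y)=\exp(it^\top X)$ and
$\|\psi_t\|_2^2\le\exp(|t|^2/q)$.

\noindent(b) Under (D2),
$E(\psi_{t,K}|X,Y)=\sum_{m\le K}\mathsf e_m(a_1,\ldots,a_p)$, and
\[
\|\psi_{t,K}\|_2\le3q^{-K}e^{100\kappa|t|^2},\qquad
\|E(\psi_{t,K}|X,Y)-e^{it^\top X}\|_2\le2^{1-K}e^{100\kappa|t|^2}.
\]
\end{lem}

Given a cutoff $\Lambda\ge1$, let $\mathcal T$ be the set of vectors $t$
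with $|t|\le2\Lambda$ and at most $s$ nonzero entries. We estimate
\[
\varphi_l(t)=E\{F_l(Y)\exp(it^\top X)\},\qquad t\in\mathcal T,\quad l=0,\ldots,H.
\]
Take a $p^{-2}$-net of $\mathcal T$ within each support, and split the
subjects into $J=\lceil Cs\log p\rceil$ groups of size
$\lfloor n/J\rfloor$. At a net point, $\widehat\varphi_l(t)$ is the median
of the group means of $F_l(Y)\psi_t$ under (D1), or of
$F_l(Y)\psi_{t,K}$ under (D2). Real and imaginary parts are treated
separately. At other points we use the nearest net point.

\subsection{Estimation of $\bm{\syx}$}\label{sec.est}

Put $R=\sqrt s$ under (D1) and $R=\Lambda$ under (D2). Fix a smooth
function $\chi$ that equals one on $[-1,1]^d$ and has support in
$(-2,2)^d$. Fix also a real kernel $\mathsf k$ whose Fourier transform is
smooth, equals one near the origin, and has support in the unit ball.
For $g\in\mathcal G$, extend $g(z)\chi(z/R)$ with period $4R$ in each
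coordinate and convolve it with $\Lambda^d\mathsf k(\Lambda\,\cdot)$. This
gives a real trigonometric polynomial
\[
g^\Lambda(z)=\sum_\nu c_\nu\exp(i\nu^\top z),\qquad
\nu\in\tfrac{\pi}{2R}\mathbb Z^d,\quad|\nu|\le\Lambda,\quad c_\nu\in\mathbb C^H .
\]
For a candidate $(B,g)$, the least squares criterion
$E|F(Y)-g^\Lambda(B^\top X)|^2-E|F(Y)|^2$ equals
\begin{equation}\label{Q}
Q(B,g)=\sum_{\nu,\nu'}c_\nu^\top c_{\nu'}\,\varphi_0\{B(\nu+\nu')\}
-2\sum_\nu\sum_{l=1}^Hc_{\nu,l}\,\varphi_l(B\nu).
\end{equation}
Let $\widehat Q$ be the real part of (\ref{Q}) with $\widehat\varphi_l$
in place of $\varphi_l$. Our estimator $(\widehat B,\widehat g)$
minimizes $\widehat Q$ over $\mathcal B\times\mathcal G$ to within
$\Lambda^{-2\beta}$.

\begin{lem}\label{lem.fit}
For a law in $\M_1$ or $\M_2$, let $\widehat\varphi_0,\ldots,\widehat\varphi_H$
be any functions with $|\widehat\varphi_l-\varphi_l|\le\delta$ on
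$\mathcal T$. Then
$\Delta^2(\widehat B,B)\le C\{\Lambda^{-2\beta}+(R\Lambda)^d\delta\}$.
\end{lem}

We first ask what the sub-problems determine when there is no sampling
error. Let $D_r(\M)$ be the supremum of $\Delta(B,B')$ over pairs of laws
in $\M$ that give the same law to $(Y,X_T)$ for every $T$ of size $r$.
Below, $\lambda_0>0$ is a constant depending only on $(d,\beta,F)$.

\begin{thm}[identification]\label{thm.id}
If $1\le r\le s-d-2$ and $\lambda\le\lambda_0$, then
\[
D_r(\M_1)\asymp\min\Big\{1,\Big(\frac{\sqrt s}{r}\Big)^{\beta}\Big\},
\qquad D_r(\M_2)\asymp r^{-\beta/2}.
\]
The upper bounds hold for all $r$ and $\lambda$. The lower bounds are
attained by pairs that share the law of $X$.
\end{thm}

For bounded covariates, blocks of size $r\gg\sqrt s$ are therefore
necessary and sufficient for the ambiguity to vanish in this range.
Sampling imposes a second threshold, which is our main result.

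\begin{thm}[minimax rates]\label{thm.rate}
Let $n\le p$ and $\rho=r/p\le1/2$.

\noindent(a) Put $N_1=n/(s^{d+1}\log p)$ and $N_2=n/(s\log p)$. If
$N_1>1$ and $N_2>1$, respectively, then suitable choices of $\Lambda$ and
$K$ give
\[
\sup_{\M_1}E\Delta(\widehat B,B)\le C(\rho\log N_1)^{-\beta/2},\qquad
\sup_{\M_2}E\Delta(\widehat B,B)\le C\Big\{\frac{\log(1/\rho)}{\log N_2}\Big\}^{\beta/2}.
\]
(b) If $s\ge C\log^2n$ and $\lambda\le\lambda_0$, then every estimator
$\widetilde B$ satisfies
\begin{align*}
\sup_{\M_1}E\Delta(\widetilde B,B)&\ge c\min\{1,(\rho\log n)^{-\beta/2}\},\\
\sup_{\M_2}E\Delta(\widetilde B,B)&\ge c\min\big[1,\{\log(1/\rho)/\log n\}^{\beta/2}\big].
\end{align*}
This remains true if $\widetilde B$ may also use the law of $X$ and the
exact law of $(Y,X_T)$ for every block $T$ of the $n$ random-partitions.
\end{thm}

Under the conditions of (b), the two parts match whenever
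$s^{d+1}\log p\le\sqrt n$. Uniformly consistent estimation is then
possible over $\M_1$ if and only if $r\log n/p\to\infty$, and over $\M_2$
if and only if $r=p\,n^{-o(1)}$.

\begin{rmk}\rm
The slow rates are caused by the blocks. With complete data, one may use
$\exp(it^\top X)$ itself as the sketch. Lemma~\ref{lem.fit} then gives an
error of at most $Cn^{-c}$ over the same classes when
$s^{d+1}\log p\le\sqrt n$. The rate over $\M_1$ resembles that of
regression with normal measurement error of variance $1/\rho$ (Fan and
Truong, 1993), although every recorded value is exact.
\end{rmk}

\subsection{Normal covariates}\label{sec.normal}

For normal $X$ we drop (C1)--(C2) and assume no smoothness. Normalize a
basis of $\syx$ by $B^\top\Sigma B=I_d$, put $Z=B^\top X$, and call the
law of $(Z,Y)$ the link. Define the Hermite tensors $\mathsf H_j$ by
\[
\exp(u^\top z-|u|^2/2)=\sum_{j\ge0}\langle\mathsf H_j(z),u^{\otimes j}\rangle/\sqrt{j!},
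\]
and let $\xi_j(Y)=E\{\mathsf H_j(Z)|Y\}$ be the $j$-th inverse moment.
Write $A[u]$ for the contraction of a symmetric tensor $A$ with a vector
$u$. The \emph{order} of the link is the least $k$ such that
\[
\xi_j(Y)[u]=0\ \text{ almost surely for }j=1,\ldots,k
\quad\Longrightarrow\quad u=0 .
\]
Thus $k=1$ when SIR spans $\syx$, and $k\le2$ when SAVE does; third
moments were used by Yin and Cook (2003). We show in the Appendix that
$k$ is always finite, and that each link of order $k$ satisfies the next
condition for some $\lambda>0$ and some $F$ made of at most $d$
indicators.
\begin{itemize}
\item[(C3)] $\sum_{j=1}^k\sum_{l=1}^H
\big|E\{F_l(Y)\mathsf H_j(Z)\}[u]\big|^2\ge\lambda^2|u|^2$ for all $u\in\mathbb R^d$.
\end{itemize}

\begin{thm}[normal covariates]\label{thm.normal}
(a) Among laws with nonsingular centered normal covariates and structural
dimension $d<p$, the laws of all sub-problems of size $r$ determine
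$\syx$ if and only if $r\ge d+1$.

\noindent For (b) and (c), let $n\le p$ and $\rho\le1/2$, and let $B$
have at most $s$ nonzero rows. Put $\ell=k$ if $\Sigma=I_p$ is known, and
$\ell=\max(k,2)$ if $\Sigma$ is unknown and ranges over (D3). Define
\[
\epsilon_n=\min\Big\{1,\Big(\frac{s\log p}{n\rho^{\ell}}\Big)^{1/2}\Big\}.
\]
(b) There is an estimator with $E\Delta(\widehat B,B)\le C\epsilon_n$ for
all links that satisfy (C3).

\noindent(c) Let $\max(C\log n,1/\rho)\le s\le\sqrt p$. For every link of
order $k$, every estimator has worst-case risk at least $c\,\epsilon_n$,
even if the link is known.
\end{thm}

For the linear model, the contrast between $\rho$ and $\rho^2$ according
to whether $\Sigma$ is known was found by Wang {\it et al.} (2019).
Theorem~\ref{thm.normal} gives the exponent for every link. The tensors
$\xi_j$ and the associated likelihood expansion appear in Damian, Lee and
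Bruna (2025). There they govern the sample size of \emph{efficient
algorithms} with complete data, through a leap exponent that allows
conditioning on directions already found. Here the relevant exponent is
$k$, which allows no such conditioning, and the lower bound holds for all
estimators.

\section{Characteristics of Block Integration}

\begin{enumerate}
\item[(A1)] Complete cases are not needed. For fixed $\rho\le1/2$ and
$p\ge n$, our estimator is consistent over $\M_2$ whenever
$s\log p=o(n)$. If $s\gg\log n$ covariates are active, then with
probability tending to one no subject reveals all of them. No imputation
model and no linearity condition is used.

\item[(A2)] The results show what the envelope of iRP-SDR contributes. At
the population level, a method that combines unscreened random blocks is
subject to Theorem~\ref{thm.rate}(b), with $n$ the number of partitions.
Its worst-case error therefore falls at best logarithmically in that
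number, whatever rule is used for integration. iRP-SDR is not subject to
this bound, because it selects its envelopes. Its population version is
subject to Theorem~\ref{thm.id}, with $r$ the envelope size, when that
size is at most $s-d-2$.

\item[(A3)] A small amount of dependence already causes the slow rate
over $\M_2$. For any $\gamma\in(0,1/2]$, the lower bound holds, with $c$
proportional to $\gamma$, for covariates whose density is within a factor
$1\pm\gamma$ of a product density.
\end{enumerate}

\section{Discussion}

We have determined the accuracy with which the CS can be assembled from
sub-problems, for three classes of covariates. In the ranges covered by
the theorems, bounded covariates require $r\gg\sqrt s$ for
identification, and $r\gg p/\log n$ for estimation from random blocks.
Both requirements weaken for sub-Gaussian vectors, and normality restores
the root-$n$ rate.

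Several questions remain. Our estimators search over all supports, so
they do not run in polynomial time, and they take $d$ as known. The
sampling lower bounds concern blocks chosen independently of the data;
blocks chosen in the light of earlier subjects may do better. We have
also not determined the rates when $s$ is below the stated ranges.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem.sketch}}

The conditional means follow from $E(M_j/q)=1$ and independence.

(a) Given $(X,Y)$, the factors of $\psi_t$ are independent. The $j$-th has
mean $1+a_j$, of modulus one, and variance $(1/q-1)|a_j|^2\le t_j^2/q$.
Hence $E|\psi_t|^2\le\prod_j(1+t_j^2/q)\le\exp(|t|^2/q)$.

(b) We claim that, for every index set $S$ and complex $z$ with $|z|=2$,
\begin{equation}\label{gen}
E\prod_{j\in S}|1+za_j|^2\le2\exp(200\kappa|t|^2).
\end{equation}
At most $48\kappa|t|^2$ indices have $t_j^2>1/(48\kappa)$, and each of
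their factors is at most $25$. Together they contribute at most
$\exp(155\kappa|t|^2)$. The sums and products that follow run over the
other indices of $S$. Put $\theta_j=t_jX_j$. Since $|a_j|\le|\theta_j|$
and $|a_j-i\theta_j|\le\theta_j^2/2$,
\[
|1+za_j|^2=1+2{\rm Re}(za_j)+4|a_j|^2\le\exp\{-2\,{\rm Im}(z)\theta_j+6\theta_j^2\}.
\]
By (D2), $E\exp\{-4\,{\rm Im}(z)\sum\theta_j\}\le2\exp(32\kappa|t|^2)$.
With independent standard normal variables $w_j$, (D2) also gives
\[
Ee^{12\sum\theta_j^2}=Ee^{\sqrt{24}\sum w_j\theta_j}
\le2\prod(1-24\kappa t_j^2)^{-1/2}\le2e^{24\kappa|t|^2}.
\]
By the Cauchy--Schwarz inequality these indices contribute at most
$2\exp(28\kappa|t|^2)$, which proves (\ref{gen}).

Now $\prod_{j\in S}(1+za_j)=\sum_mz^m\mathsf e_m(a_S)$. Averaging
(\ref{gen}) over the circle $|z|=2$ gives
$\|\mathsf e_m(a_S)\|_2\le\sqrt2\,2^{-m}\exp(100\kappa|t|^2)$. For the
first bound, condition on $S=\{j:M_j=1\}$ and sum over $m\le K$. For the
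second, take $S=\{1,\ldots,p\}$ and sum over $m>K$. \qed

\subsection{Proof of Lemma~\ref{lem.fit}}

Let $g\in\mathcal G$. Since $R\ge1$, the periodic extension of
$g\chi(\cdot/R)$ has H\"older norm at most $C$. The kernel $\mathsf k$
decays rapidly, has integral one, and has vanishing moments of all
positive orders. Taylor's theorem gives
\[
\sup_z|g^\Lambda(z)|\le C,\qquad
\sup_{z\in[-R,R]^d}|g^\Lambda(z)-g(z)|\le C\Lambda^{-\beta}.
\]
There are at most $C(R\Lambda)^d$ frequencies, and $\sum|c_\nu|^2\le C$ by
Parseval's identity. Hence $\sum|c_\nu|\le C(R\Lambda)^{d/2}$. All
arguments in (\ref{Q}) lie in $\mathcal T$, so
$|\widehat Q-Q|\le C(R\Lambda)^d\delta$ on $\mathcal B\times\mathcal G$.

Now let $(B,g)$ be the true pair and $f=g(B^\top X)$. For any candidate,
\[
Q(B',g')=\|g'^\Lambda(B'^\top X)-f\|_2^2-\|f\|_2^2 .
\]
Under (D1), $B^\top X$ always lies in $[-R,R]^d$. Under (D2), it leaves
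this cube with probability at most
$4d\exp\{-\Lambda^2/(2\kappa)\}\le C\Lambda^{-2\beta}$. In both cases
$\|g^\Lambda(B^\top X)-f\|_2^2\le C\Lambda^{-2\beta}$. The definition of
the estimator now yields
\[
\|\widehat g^\Lambda(\widehat B^\top X)-f\|_2^2
\le C\{\Lambda^{-2\beta}+(R\Lambda)^d\delta\},
\]
where the norm is taken with $(\widehat B,\widehat g)$ fixed. Apply (C2). \qed

\subsection{Upper bounds in Theorems~\ref{thm.id} and \ref{thm.rate}}\label{sec.upper}

Since $\Delta\le\sqrt{2d}$, we may assume that the rate to be proved is
below a small constant. This makes $\Lambda\ge1$ in each choice below.

\emph{Theorem~\ref{thm.id}.} It suffices to build $\widehat\varphi_l$ from
the laws of the sub-problems. The resulting $\widehat B$ is then the same
for both laws of a pair, and Lemma~\ref{lem.fit} applies to each.

Under (D1), take $\Lambda=r/(2e^2\sqrt s)$ and
\[
\widehat\varphi_l(t)=E\Big\{F_l(Y)\sum_{m\le r}(it^\top X)^m/m!\Big\}.
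\]
Each monomial involves at most $r$ covariates. On $\mathcal T$ we have
$|t^\top X|\le r/e^2$, so $\delta\le(r/e^2)^{r+1}/(r+1)!\le e^{-r}$.
Hence $(R\Lambda)^d\delta\le r^de^{-r}\le C\Lambda^{-2\beta}$.

Under (D2), take $\Lambda^2=r/(1600\kappa)$ and
$\widehat\varphi_l(t)=E\{F_l(Y)\sum_{m\le r}\mathsf e_m(a_1,\ldots,a_p)\}$.
Again each term involves at most $r$ covariates.
Lemma~\ref{lem.sketch}(b) gives $\delta\le2^{1-r}e^{r/4}$, so
$\Lambda^{2d}\delta\le C\Lambda^{-2\beta}$. In both cases the error is at
most $C\Lambda^{-\beta}$, as claimed.

\emph{Theorem~\ref{thm.rate}(a).} Because $p\ge n$, smallness of the rate
also gives $n\ge J$ and $r\ge12\log n$. Thinning therefore succeeds for all
subjects with probability at least $1-1/n$.

Suppose that on $\mathcal T$ the sketch has $L^2$ norm at most
$\sigma\ge1$, and that its conditional mean is within $b$ of
$\exp(it^\top X)$ in $L^2$. By Chebyshev's and Hoeffding's inequalities, a
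median of $J$ group means misses its target mean by more than
$2\sigma/\lfloor n/J\rfloor^{1/2}$ with probability at most $e^{-J/8}$;
see Lugosi and Mendelson (2019). Our choices have $\Lambda^2\le\log n$, so
the net has at most $p^{Cs}$ points. Also
$|\varphi_l(t)-\varphi_l(t')|\le C\sqrt s\,|t-t'|$ on $\mathcal T$. A
union bound shows that, with probability at least $1-2/n$,
Lemma~\ref{lem.fit} applies with
\[
\delta=b+C\sigma(s\log p/n)^{1/2}.
\]

Under (D1), take $\Lambda^2=\rho\log N_1/16$. Then $b=0$ and
$\sigma=\exp(4\Lambda^2/\rho)=N_1^{1/4}$, so
\[
(R\Lambda)^d\delta\le C\Lambda^dN_1^{-1/4}\le C\Lambda^de^{-8\Lambda^2}\le C\Lambda^{-2\beta}.
\]

Under (D2), take $K=\lfloor\log N_2/\{4\log(1/q)\}\rfloor$ and
$\Lambda^2=K/(1600\kappa)$. Then $b=2^{1-K}e^{K/4}$ and
$\sigma=3q^{-K}e^{K/4}$. Since $N_2^{-1/2}\le q^{2K}$ and $q\le1/4$, we
get $\delta\le Ce^{-K/4}$, and again
$(R\Lambda)^d\delta\le C\Lambda^{-2\beta}$. Note that
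$\log(1/q)\le2\log(1/\rho)$.

In both cases the risk is at most $C(\Lambda^{-\beta}+1/n)\le C\Lambda^{-\beta}$. \qed

\subsection{Lower bounds in Theorems~\ref{thm.id} and \ref{thm.rate}}

We let an oscillation of the link resonate with one of the covariate
density, so that their product imitates a rotation of the CS. Paired
perturbations of this kind are familiar from Robins {\it et al.} (2009).
We hide both oscillations in the way a parity is hidden from proper
subsets of its arguments.

\begin{lem}\label{lem.pair}
Let $G$ be even, $1\le L\le G$, $GL+d\le s$, $0<\gamma\le1/2$ and
$\lambda\le\lambda_0$. There are disjoint index sets $I_1,\ldots,I_G$ of
size $L$, and two laws in $\M_1$ with the same law of $X$, such that
\begin{itemize}\itemsep=0pt
\item[(i)] their central subspaces are at distance at least $c\gamma(L/G)^{\beta/2}$;
\item[(ii)] they give the same law to $(Y,X_T)$ whenever $T$ misses some $I_m$.
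\end{itemize}
If $L=1$, both laws are also in $\M_2$, and the density of $X$ is within a
factor $1\pm\gamma$ of a product density.
\end{lem}

\begin{proof}
\emph{A base law.} Choose the sets $I_m$ outside $\{1,\ldots,d\}$. Put
$\omega=24\sqrt{G/L}$ and
\[
\mathcal N=\{\omega-2,\ \omega-1,\ \omega,\ \omega+1,\ \omega+2,\ 2\omega-1,\ 2\omega+1\}.
\]
With independent uniform signs $\varsigma_{m,\nu}$, let
\[
\eta_m=\sqrt{G/L}\,\sum_{\nu\in\mathcal N}\frac{\pi}{2\nu}\,\varsigma_{m,\nu},\qquad m=1,\ldots,G.
\]
Since $\omega-2\ge22\sqrt{G/L}$ and $7\pi<22$, we have $|\eta_m|\le1/2$.
Each of the following characteristic functions contains the factor
$\cos(\pi/2)$, so
\begin{equation}\label{zero}
E\exp\big(i\nu\sqrt{L/G}\,\eta_m\big)=0\qquad\text{for }\nu\in\pm\mathcal N .
\end{equation}
Define $A\in\mathbb R^p$ as follows. Set $A_j=\eta_m$ for $j\in I_m$, let
$A_2,\ldots,A_d$ be further independent variables uniform on $\{\pm1/2\}$,
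and set the other entries to zero. Let $\zeta$ be independent of $A$, with
independent entries of density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. The base
law is that of $X=A+\zeta$, and $E_*$ denotes expectation under this
construction. Let $b$ be the unit vector with equal positive entries on
$\bigcup I_m$, and put
\[
U=b^\top A=\sqrt{L/G}\sum_m\eta_m,\qquad Z=b^\top X=U+b^\top\zeta .
\]

\emph{The two laws.} Put $\alpha=\omega^{-\beta}$,
$\varepsilon=\gamma\alpha$ and
\[
D=\sin(Z+\varepsilon X_1)-\sin Z,\qquad W=1+(2D/\alpha)\cos(\omega Z).
\]
As $|X_1|\le1/2$, we have $|W-1|\le\gamma$. For fixed $X_1$, the function
$D$ is a combination of $e^{\pm iZ}$, so $E_*W=1$ by (\ref{zero}). Under
both laws, $X$ has density $W$ with respect to the base law. Then (D1)
holds. If $L=1$, the base law has independent symmetric coordinates in
$[-1,1]$, and Hoeffding's lemma gives (D2).

Choose $y_+$ and $y_-$ with $F(y_+)\ne F(y_-)$. Under law
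$\iota\in\{0,1\}$, let $P(Y=y_\pm|X)=\{1\pm\mu_\iota(X)\}/2$, where
\begin{align*}
\mu_0&=c_0\Big\{\sin Z+\alpha\cos(\omega Z)+\sum_{j=2}^d\cos X_j\Big\},\\
\mu_1&=c_0\Big\{\sin(Z+\varepsilon X_1)+\sum_{j=2}^d\cos X_j\Big\}.
\end{align*}
Thus $\mu_\iota$ is a function of $B_\iota^\top X$, where
$B_\iota=[b_\iota,e_2,\ldots,e_d]\in\mathcal B$, $b_0=b$ and
$b_1=(b+\varepsilon e_1)/\sqrt{1+\varepsilon^2}$. If $c_0=c_0(d,\beta)$ is
small, then $|\mu_\iota|\le1$ and the two regression functions of $F(Y)$
lie in $\mathcal G$. Also $\Delta(B_0,B_1)\ge\varepsilon$, which gives (i)
once we have shown that these are the central subspaces.

\emph{Proof of (ii).} Direct multiplication gives
\[
W(\mu_0-\mu_1)/c_0=W\{\alpha\cos(\omega Z)-D\}
=(\alpha-2D^2/\alpha)\cos(\omega Z)+D\cos(2\omega Z).
\]
This is a combination of the functions $e^{i\nu Z}$, $\nu\in\pm\mathcal N$,
with coefficients depending only on $X_1$. If $T$ misses $I_m$, then
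$(X_T,X_1)$ does not involve $\eta_m$. Integrating over $\eta_m$ and using
(\ref{zero}) gives $E_*\{W(\mu_0-\mu_1)|X_T\}=0$, which is (ii).

\emph{Proof of (C1)--(C2).} Let $B'$ be any matrix with $p$ rows, and let
$v$ be a unit vector orthogonal to its columns. The score
$V=2\pi\sum_jv_j\tan(\pi\zeta_j)$ has $E_*V^2=4\pi^2$. For $|w|\le1$ and
smooth $f$, integration by parts in $\zeta$ gives
\[
E_*\{w(A)Vf(X)\}=E_*\{w(A)\,v^\top\nabla f(X)\}.
\]
The left side therefore vanishes for $f=h(B'^\top X)$ with $h$ smooth, and
by approximation for every square integrable such $f$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{score}
2\pi\big[E_*\{\mu_\iota-h(B'^\top X)\}^2\big]^{1/2}
\ge\big|E_*\{w(A)\,v^\top\nabla\mu_\iota\}\big| .
\end{equation}
First take $w=\cos U$. The terms $\cos X_j$ contribute nothing, because
$\sin X_j$ has mean zero and is independent of $U$. The term
$\alpha\cos(\omega Z)$ contributes nothing, by (\ref{zero}) at
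$\omega\pm1$. By the symmetry of $\zeta$, the right side of (\ref{score})
is thus at least
\[
c_0|v^\top b_\iota|\;E_*\cos^2U\;E_*\cos(b^\top\zeta+\iota\varepsilon\zeta_1)
\ge c_0|v^\top b_\iota|/4 .
\]
Here we used $\cos x\ge1-x^2/2$, and $E_*\cos2U\ge0$, which holds because
$G$ is even. Next take $w=2A_j$ for $2\le j\le d$. Only the term
$\cos X_j$ contributes, and the right side equals
$c_0|v_j|\sin(1/2)E_*\cos\zeta_j\ge c_0|v_j|/4$. Since $W\ge1/2$, we
conclude that
\[
\|\mu_\iota-h(B'^\top X)\|_2\ge c\,|B_\iota^\top v| .
\]
Hence every subspace satisfying (\ref{sdr}) contains $\rmspan(B_\iota)$,
which completes (C1). If $B'$ has $d$ orthonormal columns, some admissible
$v$ has $|B_\iota^\top v|\ge\Delta(B_\iota,B')/\sqrt{2d}$. Since
$E\{F(Y)|X\}$ is a nonconstant affine function of $\mu_\iota$, (C2) holds
with a constant $\lambda_0(d,\beta,F)$.
\end{proof}

We apply the lemma with $\gamma=1/2$.

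\emph{Theorem~\ref{thm.id}.} Let $G$ be the even number in $\{r+1,r+2\}$,
so that every block misses some $I_m$. For $\M_2$ take $L=1$. For $\M_1$
take $L=\min\{G,\lfloor(s-d)/G\rfloor\}\ge1$, which gives
$G/L\le C\max(1,r^2/s)$. \qed

\emph{Theorem~\ref{thm.rate}(b).} A random block of size at most $r$
contains $G$ given indices with probability at most $\rho^G$. So it meets
all the sets $I_m$ with probability at most $(\rho L)^G$. The $n$
partitions have at most $2n/\rho$ blocks. The probability that one of them
meets all the $I_m$ is therefore at most $2nL(\rho L)^{G-1}$. This is at
most $1/2$ for each of the following choices.

For $\M_1$, take $G=2\lceil\log_2(8n)\rceil$ and
$L=\min\{G,\lfloor1/(2\rho)\rfloor\}$. Then $G/L\le C\max(1,\rho\log n)$.
For $\M_2$, take $L=1$, and let $G$ be the least even integer not below
$1+\log(4n)/\log(1/\rho)$. Then $G\le C\max\{1,\log n/\log(1/\rho)\}$. In
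both cases $GL+d\le s$.

With probability at least $1/2$ over the partitions, everything available
to $\widetilde B$ has the same conditional law under the two hypotheses.
By the triangle inequality, the two risks add up to at least
$\Delta(B_0,B_1)/2$. \qed

\subsection{Proof of Theorem~\ref{thm.normal}}

\emph{Preliminaries.} Let
\[
\Psi(Y,u)=E\{\exp(u^\top Z-|u|^2/2)|Y\}
=\sum_j\langle\xi_j(Y),u^{\otimes j}\rangle/\sqrt{j!}.
\]
Conditioning first on $Z$ gives
\begin{equation}\label{mgf}
E\{\exp(t^\top X-t^\top\Sigma t/2)|Y\}=\Psi(Y,B^\top\Sigma t).
\end{equation}
Suppose that $\Psi(Y,\cdot)$ were almost surely invariant along a unit
vector $u$. The conditional moment generating function of $Z$ would then
factor, making $u^\top Z$ independent of $(Y,Z-uu^\top Z)$. This would give
a sufficient reduction of dimension $d-1$. So $\Psi$ has no invariant
direction.

The subspaces $\{u:\xi_j(Y)[u]=0\text{ a.s. for }1\le j\le m\}$ therefore
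decrease to $\{0\}$ as $m$ grows, and $k$ is finite. For $y\in\mathbb R$,
consider the subspace of those $u$ with
$E\{1(Y\le y)\mathsf H_j(Z)\}[u]=0$ for $1\le j\le k$. These subspaces
intersect in $\{0\}$, so at most $d$ of them already do. The corresponding
indicators satisfy (C3) for some $\lambda>0$.

\emph{Part (a).} Let two laws agree on all sub-problems of size $d+1\ge2$.
They have the same $\Sigma$. Put $\Gamma=\Sigma B$ and $\Gamma'=\Sigma B'$,
and let $T_0$ index $d$ linearly independent rows of $\Gamma$. For
$j\notin T_0$, there is a vector $t^{(j)}\ne0$ supported on
$T=T_0\cup\{j\}$ with $\Gamma'^\top t^{(j)}=0$. For $t$ supported on $T$,
the left side of (\ref{mgf}) is the same under both laws, so it is
invariant along $t^{(j)}$. For such $t$, the vectors $\Gamma^\top t$ fill
$\mathbb R^d$. Hence $\Psi$ is invariant along $\Gamma^\top t^{(j)}$,
which must be zero. By the choice of $T_0$, the $j$-th entry of $t^{(j)}$
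is nonzero. Thus $p-d$ independent vectors are orthogonal to both $\Gamma$
and $\Gamma'$, and $\rmspan(B)=\rmspan(B')$.

For $r\le d$, take $\Sigma=I_p$, $Y=\pm1$ and
$E(Y|X)=\cos(X_1\pm X_2)\prod_{j=3}^{d+1}\sin X_j$. The two central
subspaces have dimension $d$ and differ. The two means differ by
$2\prod_{j=1}^{d+1}\sin X_j$, which has conditional mean zero given any
$d$ covariates.

\emph{Part (b).} As in Section~\ref{sec.upper}, we may assume that
$\epsilon_n$ is small, so that $n\ge J$ and thinning succeeds with
probability at least $1-1/n$.

Let $f(x)=(t^\top x)^m$ with $|t|=1$ and $m\le\ell$. Multiply each monomial
of $f(X)$ by $\prod M_j/q$, the product being over the distinct indices
in the monomial. This gives a sketch that uses observed covariates only
and has conditional mean $f(X)$. It equals
\[
\sum_{|S|\le m}\nabla_Sf(X)\prod_{j\in S}(M_j/q-1),
\]
where $\nabla_Sf$ is the sum of the monomials containing every index in
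$S$. Writing $\nabla_Sf$ as an iterated difference gives
\[
\nabla_Sf(x)=\frac{m!}{(m-|S|)!}\prod_{j\in S}t_jx_j
\int_{[0,1]^S}\Big(\sum_{j\in S}u_jt_jx_j+\sum_{j\notin S}t_jx_j\Big)^{m-|S|}du .
\]
By H\"older's inequality and (D3),
$\|\nabla_Sf(X)\|_2\le C\prod_{j\in S}|t_j|$. Given $X$, the terms of the
sketch are orthogonal. Its second moment is therefore at most
$Cq^{-m}\prod_j(1+t_j^2)\le C\rho^{-\ell}$.

Apply the median of means on a $p^{-1}$-net of the unit vectors with at
most $2s$ nonzero entries. With probability at least $1-2/n$, all moments
$E\{F_l(Y)(t^\top X)^m\}$, for $0\le l\le H$ and $0\le m\le\ell$, are
estimated on the net to within $C\epsilon_n$. Choose a law in the class
whose moments fit the estimates to this accuracy, if there is one, and
report its CS. On the event just described the true law qualifies. Mark
the chosen law by a prime, and let $S$ be the union of the two active sets.

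The moments are Lipschitz in $t$, so those of the two laws differ by at
most $C\epsilon_n$ for all unit $t$ supported on $S$. In particular,
$\|\Sigma_{SS}-\Sigma'_{SS}\|_{\rm op}\le C\epsilon_n$; this is trivial if
$\Sigma$ is known. By (\ref{mgf}), for $j\le k$ the form
\[
t\longmapsto\big\langle E\{F_l(Y)\mathsf H_j(Z)\},(B^\top\Sigma t)^{\otimes j}\big\rangle
\]
is a fixed polynomial in $t^\top\Sigma t$ and these moments. By
polarization, the associated symmetric multilinear forms of the two laws
differ by at most $C\epsilon_n$ on bounded vectors supported on $S$.

Let $w$ be a unit vector supported on $S$ with $B'^\top w=0$, and let
$t=(\Sigma'_{SS})^{-1}w_S$, extended by zeros. Then $B'^\top\Sigma't=0$, so
the primed forms vanish when their first argument is $t$. Let the other
arguments range over the columns of $B$. Condition (C3) gives
$|B^\top\Sigma t|\le C\epsilon_n$. Since
$|\Sigma_{SS}t_S-w_S|\le C\epsilon_n$, we get $|B^\top w|\le C\epsilon_n$.
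The singular values of $B$ are at least $\kappa^{-1/2}$, so
$\Delta(B,B')\le C\epsilon_n$. The exceptional event adds at most $C/n$ to
the risk.

\emph{Part (c).} After a rotation of $Z$, we may assume that
$\xi_j(Y)[e_1]=0$ for $1\le j<k$. Put $m=\lfloor s/(d+1)\rfloor$. Let
$B_0=[b_1,\ldots,b_d]$ have unit columns with equal positive entries on
disjoint sets of size $m$. Since $s\le\sqrt p$, the Gilbert--Varshamov
argument gives a family of $m$-subsets of the remaining indices, with
pairwise intersections at most $m/2$, whose size has logarithm at least
$cs\log p$. Let $\mathcal V$ be the set of their normalized indicator
vectors. For $\varepsilon\le1/24$, consider two families indexed by
$v\in\mathcal V$, both with the given link:
\begin{itemize}\itemsep=0pt
\item[(I)] $\Sigma_v=I_p$, and $B_v$ is $B_0$ with first column
$\sqrt{1-\varepsilon^2}\,b_1+\varepsilon v$;
\item[(II)] $\Sigma_v=(I_p-\varepsilon b_1v^\top)(I_p-\varepsilon vb_1^\top)$,
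and $B_v$ is $B_0$ with first column $b_1+\varepsilon v$.
\end{itemize}
In both families (D3) holds, $B_v^\top\Sigma_vB_v=I_d$, and distinct
central subspaces are at distance at least $\varepsilon/2$. In (II), also
$\Sigma_vB_v=B_0$.

Call a block good if it contains at most three quarters of the support of
each $b_j$. By Hoeffding's inequality, a block fails to be good with
probability at most $de^{-m/8}$. As $s\ge C\log n$, all $n$ blocks are good
with probability at least $1/2$. Let $m\tau$ be the number of indices of
$T$ in the supports of $b_1,\ldots,b_d,v$. Let ${\rm KL}_T$ be the
Kullback--Leibler divergence of the law of $(Y,X_T)$ under $v$ from its law
under $(B_0,I_p)$. We claim that, for good $T$,
\begin{equation}\label{kl}
{\rm KL}_T\le C\varepsilon^2\tau^k\ \text{ in (I)},\qquad
{\rm KL}_T\le C\varepsilon^2\tau^2\ \text{ in (II)}.
\end{equation}

Revealing $Z$ can only increase the divergence. Given $(Z,Y)$, the block
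$X_T$ is normal with mean $A_vZ$ and covariance
$(\Sigma_v)_{TT}-A_vA_v^\top$, where $A_v$ consists of the rows of
$\Sigma_vB_v$ in $T$. Define $A_0$ in the same way from $B_0$. For good
$T$, all these covariances are at least $I/8$. The divergence between two
such normal laws is at most $C$ times the sum of the squared differences
of their means and covariances. In (II), $A_v=A_0$ and
$|(\Sigma_v-I_p)_{TT}|\le3\varepsilon\tau$, which proves (\ref{kl}). In (I),
\[
|A_v|^2\le\tau,\qquad|A_0|^2\le\tau,\qquad|A_v-A_0|^2\le\varepsilon^2\tau,
\]
so ${\rm KL}_T\le C\varepsilon^2\tau$. This proves (\ref{kl}) when
$\tau\ge1/(36d)$.

It remains to treat (I) with $\tau<1/(36d)$. Take as reference the law
under which $X_T\sim N(0,I_r)$ is independent of $(Z,Y)$, and compute norms
under it. By Mehler's formula, the density of $N(A_vz,I-A_vA_v^\top)$
relative to $N(0,I_r)$ is
\[
\phi_v(x,z)=\sum_j\langle A_v^{\otimes j}\mathsf H_j(z),\mathsf H_j(x)\rangle .
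\]
Hence $(Y,X_T)$ has relative density
\[
\mathcal L_v=E\{\phi_v(X_T,Z)|X_T,Y\}
=\sum_j\langle A_v^{\otimes j}\xi_j(Y),\mathsf H_j(X_T)\rangle .
\]
The terms with $j<k$ are the same for $v$ and $0$, because $A_v$ and $A_0$
differ only in the first column. Gaussian hypercontractivity states that
$\|f\|_4\le3^{j/2}\|f\|_2$ for polynomials $f$ of degree $j$ in normal
variables (Janson, 1997). We apply it in $X_T$, and also in $Z$ to obtain
$\|\xi_j(Y)\|_4\le\|\mathsf H_j(Z)\|_4\le(3d)^{j/2}$. Together with
$\|A_v^{\otimes j}-A_0^{\otimes j}\|_{\rm op}\le j\varepsilon\tau^{j/2}$,
this gives
\[
\|\mathcal L_v-\mathcal L_0\|_4\le\sum_{j\ge k}j\varepsilon(9d\tau)^{j/2}
\le C\varepsilon\tau^{k/2}.
\]
In the singular coordinates of $A_0$, $\phi_0$ is a product of at most $d$
bivariate normal density ratios, with correlations at most $1/6$. The
inverse square of each is at most $\exp\{(x^2+z^2)/5\}$, whose mean is
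$5/3$. By Jensen's inequality, $\|1/\mathcal L_0\|_2^2\le(5/3)^d$.
Bounding the divergence by the chi-square divergence,
\[
{\rm KL}_T\le E\frac{(\mathcal L_v-\mathcal L_0)^2}{\mathcal L_0}
\le\|\mathcal L_v-\mathcal L_0\|_4^2\,\|1/\mathcal L_0\|_2\le C\varepsilon^2\tau^k .
\]
This completes (\ref{kl}).

Use family (I) if $\ell=k$, and family (II) otherwise. The $j$-th factorial
moment of $m\tau$ is at most $(\rho s)^j$, and $\rho s\ge1$, so
$E\tau^\ell\le C\rho^\ell$. Condition on all blocks being good, and draw
$v$ uniformly from $\mathcal V$. By (\ref{kl}), the mutual information
between $v$ and the data is at most $Cn\varepsilon^2\rho^\ell$. With
$\varepsilon=c\,\epsilon_n$, this is at most $\frac14\log|\mathcal V|$.
Fano's inequality shows that any estimator then has error at least
$\varepsilon/4$ with conditional probability at least $1/2$. \qed

\section*{References}
\begin{description}\itemsep=0pt
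\item Ben-David, S. and Dichterman, E. (1998). Learning with restricted
focus of attention. \emph{Journal of Computer and System Sciences}, 56, 277-298.

\item Bullins, B., Hazan, E. and Koren, T. (2016). The limits of learning
with missing data. \emph{Advances in Neural Information Processing Systems}, 29.

\item Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient
learning with partially observed attributes. \emph{Journal of Machine
Learning Research}, 12, 2857-2878.

\item Cook, R. D. (1994). On the interpretation of regression plots.
\emph{Journal of the American Statistical Association}, 89, 177-189.

\item Cook, R. D. and Weisberg, S. (1991). Discussion of ``Sliced inverse
regression for dimension reduction''. \emph{Journal of the American
Statistical Association}, 86, 328-332.

\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap:
sharp sample complexity for efficiently learning Gaussian multi-index
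models. arXiv:2506.05500.

\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with
errors in variables. \emph{The Annals of Statistics}, 21, 1900-1925.

\item Goel, S., Kane, D. M. and Klivans, A. R. (2019). Learning Ising
models with independent failures. \emph{Proceedings of the 32nd Conference
on Learning Theory}.

\item Gonen, A., Rosenbaum, D., Eldar, Y. C. and Shalev-Shwartz, S. (2016).
Subspace learning with partial information. \emph{Journal of Machine
Learning Research}, 17. arXiv:1402.4844.

\item Hilafu, H. (2015). Random sliced inverse regression.
\emph{Communications in Statistics-Simulation and Computation}.

\item Hung, H. and Huang, S. Y. (2017). Sufficient dimension reduction via
random-partitions for large-$p$-small-$n$ problem. arXiv:1703.07246.

\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge
University Press.

\item Kim, J. and Shin, S. J. (2026). Sparse sufficient dimension reduction
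for block-missing multimodal data. arXiv:2611.38670.

\item Li, K. C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86, 316-327.

\item Li, L. and Lu, W. (2008). Sufficient dimension reduction with missing
predictors. \emph{Journal of the American Statistical Association}, 103, 822-831.

\item Loh, P. L. and Wainwright, M. J. (2012). High-dimensional regression
with noisy and missing data: provable guarantees with nonconvexity.
\emph{The Annals of Statistics}, 40, 1637-1664.

\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression
under heavy-tailed distributions: a survey. \emph{Foundations of
Computational Mathematics}, 19, 1145-1190.

\item Raghunathan, T. E. and Grizzle, J. E. (1995). A split questionnaire
survey design. \emph{Journal of the American Statistical Association}, 90, 54-63.

\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A.
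(2009). Semiparametric minimax rates. \emph{Electronic Journal of
Statistics}, 3, 1305-1321.

\item Tian, Y. and Feng, Y. (2023). RaSE: a variable screening framework
via random subspace ensembles. \emph{Journal of the American Statistical
Association}, 118, 457-468.

\item Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate
optimal estimation and confidence intervals for high-dimensional regression
with missing covariates. \emph{Journal of Multivariate Analysis}, 174, 104526.

\item Yin, X. and Cook, R. D. (2003). Estimating central subspaces via
inverse third moments. \emph{Biometrika}, 90, 113-125.
\end{description}

\end{document}
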